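# THE REPLICA COMPLEXITY OF CLEAN REPRESENTATION SIMILARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two independent noisy observations of each input suffice to recover linear centered kernel alignment (CKA) between clean representations. We determine how many are needed for Procrustes similarity and several nonlinear kernels. We consider a fixed pool of $n$ inputs with bounded clean features and a positive self-factor margin. Each input is observed $m$ times under bounded, mean-zero noise that is independent across inputs and replicas but otherwise unknown. For Procrustes similarity, and for CKA with any bounded Lipschitz rotation-invariant kernel, we obtain error $O(\max\{1/m,\,1/\sqrt{m\log n}\})$ uniformly in the feature dimensions. For large $n$ and a small fixed margin, this rate is minimax optimal for Procrustes similarity and, when $m\le n$, for Laplace CKA and distance correlation. Among continuous positive-semidefinite kernels in a fixed dimension, boundedly many replicas permit consistent recovery exactly when the kernel is a polynomial, up to terms removed by centering. Gaussian-kernel CKA reaches error $O(n^{-1/2})$ at the threshold $m\sim\log n/\log\log n$. Knowing the noise family can remove the error floor. One observation under feature dropout of known rate, or three under Gaussian noise with unknown covariances of bounded trace, give error $O(1/\sqrt{\log n})$ for the same Lipschitz and Procrustes scores in every dimension.

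## 1 INTRODUCTION

Neural representations are compared with linear and nonlinear CKA (Kornblith et al., 2019), distance correlation (Székely and Rizzo, 2014), and Procrustes shape metrics (Williams et al., 2021). Observation noise distorts all of these scores, and the usual remedy is to observe each input several times. Independent-Replica CKA (Anonymous, 2026) shows that, for linear CKA on a fixed pool, two replicas remove the bias of every factor under any mean-preserving noise that is independent across inputs.

That argument relies on the factors being quadratic in each input. A nonlinear kernel evaluated on noisy features estimates a noise-averaged kernel, however the replicas are paired. The Procrustes numerator is a nuclear norm, and in wide layers its bias need not decrease with more inputs. Averaging $m$ replicas can leave an error of order $m^{-1/2}$. Which clean scores can be recovered from a few replicas, and what is the best accuracy for the others?

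Theorem 2 gives a single dimension-free bound,
$$\delta(n,m)=\max\Big\{\frac1m,\ \frac1{\sqrt{m\log n}}\Big\},\tag{1}$$
for bounded features and bounded noise of unknown, input-dependent law. It covers every Lipschitz rotation-invariant statistic of a fixed number of inputs, and every Lipschitz spectral sum of the cross-covariance. Theorem 3 shows that the bound is optimal for Procrustes similarity and, for $m\le n$, for two standard kernels. Theorem 4 shows that only polynomial kernels admit consistent recovery from a bounded number of replicas, and locates the threshold for the Gaussian kernel. Theorem 2 also shows that the $1/m$ floor disappears under Gaussian noise and under dropout of known rate.

The estimators have two steps. We combine the observations into a *complex replica*, whose noise has vanishing holomorphic moments. We then evaluate an entire approximation of each factor at that replica. The main difficulty is the nuclear norm, because neither the signal nor the noise matrix has bounded operator norm. We smooth along a positive-definite direction learned from held-out observations, and use Sylvester's law of inertia to show that the result is band-limited in the features.

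## 2 RELATED WORK

**Noise correction for similarity scores.** Products across independent measurements underlie crossvalidated distances (Walther et al., 2016) and recent corrections of CKA and related distances (Anonymous, 2026; Xiong et al., 2026; Kutlu, 2026). These corrections are bilinear in the Gram matrices. Milošević and Petrović (2026) study distance correlation computed from averaged replicas. For population Procrustes distance, Pospisil et al. (2024) give dimension-dependent plug-in bounds and a moment estimator based on Kong and Valiant (2017). Our target is the clean finite pool, and we seek the optimal dependence on $m$ without restricting dimension.

**Nonsmooth functionals.** Polynomial approximation and moment-matching priors go back to Lepski et al. (1999) and Cai and Low (2011). Rates of the form (1) are known for populations of scalar binomial parameters (Tian et al., 2017; Vinayak et al., 2019). Our scalar lower bounds use that established method. What is new is their reduction to similarity scores and an upper bound showing that the matrix problem is no harder. The closest matrix result is by Thépaut and Verzelen (2021). They gain a logarithmic factor for the nuclear norm under i.i.d. Gaussian entries of known variance and an operator-norm bound on the signal. Our spectral bound needs none of these assumptions, and does not replace their rate in their model. Khetan and Oh (2019) estimate Schatten norms from sampled entries.

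**Analytic tools.** Adding an imaginary replicate contrast to a Gaussian mean is due to Stefanski et al. (2005). Our weights for non-Gaussian noise factor the truncated exponential, whose zeros were studied by Szegő (1924). The same factorization gives complex time steps in numerical integration. Band-limited approximation is standard in operator perturbation theory (Aleksandrov and Peller, 2016) and in estimating smooth covariance functionals (Koltchinskii, 2021). Linearizing a quadratic matrix expression is a standard random-matrix device (Haagerup and Thorbjørnsen, 2005).

## 3 OBSERVATIONS, TARGETS, AND ESTIMATORS

The clean matrices $X,Y$ have rows $x_i\in\mathbb R^{d_A}$ and $y_i\in\mathbb R^{d_B}$ of norm at most one, for $i\in[n]$ and $n\ge4$. For $s\in[m]$ we observe $\widetilde X^{(s)},\widetilde Y^{(s)}$, with rows $x_i+e_i^{(s)}$ and $y_i+f_i^{(s)}$. The pairs $(e_i^{(s)},f_i^{(s)})$ have mean zero, are independent over $(i,s)$, and are identically distributed over $s$. Their law may depend on $i$. We use three noise classes.

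- **(B)** $|e_i^{(s)}|,|f_i^{(s)}|\le\sigma$. The laws are otherwise arbitrary and unknown, including dependence between coordinates and models.
- **(G)** The pairs are jointly Gaussian with unknown covariances, and $\mathbb E|e_i^{(s)}|^2,\mathbb E|f_i^{(s)}|^2\le\sigma^2$.
- **(D)** Inverted feature dropout of known rate $p<1$, with masks independent over inputs, coordinates, and models.

The bound $\sigma>0$ is known. We write $\mathsf s_j$ for singular values and $\|\cdot\|_r$ for Schatten norms. The nuclear, Frobenius, and operator norms are $\|\cdot\|_*$, $\|\cdot\|_F$, and $\|\cdot\|$. Let $H=I-\mathbf 1\mathbf 1^\top/n$. The transpose $\top$ never conjugates.

**Factors.** Let $h$ be a function of $q\le n$ rows from each model. Assume it is 1-Lipschitz in Frobenius norm and invariant under separate orthogonal transformations of the two feature spaces. The *local factor* $U_h$ is its average over ordered $q$-tuples of distinct inputs. If $h$ is given only on rows in the unit ball, we extend it by projecting each row onto that ball.

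For a 1-Lipschitz $f:[0,\infty)\to\mathbb R$ with $f(0)=0$, the *spectral factor* is
$$S_f=\frac1n\sum_j f\big(\mathsf s_j(X^\top HY)\big).$$

**Scores.** For a symmetric kernel $k$, let $A_{ij}=k(x_i,x_j)$ and $B_{ij}=k(y_i,y_j)$. The statistic $\mathrm{HSIC}_1(A,B)$ of Song et al. (2012) averages $A_{12}B_{12}-2A_{12}B_{13}+A_{12}B_{34}$ over ordered quadruples of distinct inputs. It is a positive-semidefinite bilinear form and is unchanged by adding $u_i+u_j$ to either matrix. Our targets are
$$R_k=\frac{\mathrm{HSIC}_1(A,B)}{\sqrt{\mathrm{HSIC}_1(A,A)\,\mathrm{HSIC}_1(B,B)}},\qquad R_{\rm P}=\frac{\|X^\top HY\|_*/n}{\sqrt{(\|HX\|_F^2/n)(\|HY\|_F^2/n)}}.$$
If $k$ is bounded, Lipschitz, and satisfies $k(Ox,Ox')=k(x,x')$ for orthogonal $O$, its three factors are constant multiples of local factors. The Procrustes score has a spectral numerator, and its self factors are multiples of local factors with $q=2$.

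We assume both self factors are at least a known margin $\gamma>0$. Estimated self factors are truncated below at $\gamma$ before normalization.

**Complex replicas.** We construct $\widehat X$ and a real positive-semidefinite *pilot* $V_A=\sum_iV_i$. The matrices $\widehat Y,V_B$ are analogous.

Under (B), with $m\ge4$ and $K=m-2$, define weights by
$$\prod_{s=1}^K(1+w_st)=\sum_{r=0}^K\frac{t^r}{r!},\qquad \widehat X=\sum_{s=1}^Kw_s\widetilde X^{(s)}.\tag{2}$$
For $K=2$ the weights are $(1\pm\mathrm i)/2$. Put $V_i=z_iz_i^\top/(4\sigma^2)$, where $z_i$ is the difference of the last two observations of $x_i$.

Under (G), with $m\ge3$, choose orthonormal $\alpha,\beta\in\mathbb R^m$ orthogonal to $\mathbf 1$. Put
$$\widehat X=\sum_s\Big(\frac1m+\frac{\mathrm i\alpha_s}{\sqrt m}\Big)\widetilde X^{(s)},\qquad z_i=\sum_s\beta_s\widetilde x_i^{(s)},\qquad V_i=\frac{z_iz_i^\top\mathbf 1\{|z_i|^2\le12\sigma^2\}}{12\sigma^2}.$$

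Under (D), let $a=1-\sqrt p$. Give each dropped entry the pair $(M_{ij},M'_{ij})=(0,0)$. Give each retained entry two Bernoulli$(a)$ variables drawn independently and conditioned not to both vanish. Then $M,M'$ are independent Bernoulli$(a)$ arrays, and $x_{ij}M_{ij}$ and $x_{ij}M'_{ij}$ are observable. Draw independent $\zeta_{ij}=(2/a)e^{\mathrm it}$, where $t$ has density
$$1+\frac2a\sum_{r\ge1}(a/2)^r\cos rt\tag{3}$$
relative to the uniform angle. Put $\widehat x_{ij}=x_{ij}M_{ij}\zeta_{ij}$ and $V_i=\operatorname{diag}_j(x_{ij}^2M'_{ij})$.

The *order* $K$ and *level* $\nu$ of these constructions are
$$(K,\nu)=\Big(m-2,\frac{30\sigma}{\sqrt{m-2}}\Big),\qquad\Big(\infty,\frac{15\sigma}{\sqrt m}\Big),\qquad\Big(\infty,\frac{10}{1-p}\Big),$$
respectively. Set $\ell=\min\{K,\log n\}$.

**Local estimator.** Take $\widehat U_h=\operatorname{Re}U_{h_\varepsilon}(\widehat X,\widehat Y)$, where $h_\varepsilon$ is the entire approximation in Lemma A3 and $\varepsilon=3\nu\sqrt{2q/\ell}$.

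**Spectral estimator.** Write $f_{\rm in}(t)=f(\min\{t_+,\ell\})$ and $f_{\rm out}=f-f_{\rm in}$. Let $V=\operatorname{diag}(V_A,V_B)$ and $J=\begin{pmatrix}0&I_n\\I_n&0\end{pmatrix}$. Let $\kappa$ be the probability density proportional to $(\sin(u/4)/u)^4$. For real $Z\in\mathbb R^{2n\times(d_A+d_B)}$, define
$$\begin{aligned}\mathcal M_\tau(Z)&=Z^\top(J-\tau I)^{-1}Z+\tau(I+V),\\ \Phi(Z)&=\int\kappa(u)\big[\operatorname{tr}f_{\rm in}(\mathcal M_{\varepsilon u}(Z))-\operatorname{tr}f_{\rm in}(\mathcal M_{\varepsilon u}(0))\big]\,du.\end{aligned}\tag{4}$$
Here $\varepsilon$ is the smallest number with $\varepsilon\ge4\nu/\sqrt\ell$ and $1/\varepsilon\in\{4\pi,8\pi,\dots\}$. If there is none, we output zero. Lemma A4 extends $\Phi$ to complex matrices. With $\widehat Z=\operatorname{diag}(H\widehat X,H\widehat Y)$, set
$$\widehat S_f=\frac1n\Big[\operatorname{Re}\Phi(\widehat Z)+\sum_jf_{\rm out}\big(\mathsf s_j(\operatorname{Re}[\widehat X^\top H\widehat Y])\big)\Big].\tag{5}$$

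## 4 REPLICA MOMENTS AND RECOVERY RATES

We first record what the complex replicas cancel, and then bound the risk. Write $\widehat X=X+E$ and $\widehat Y=Y+F$, with noise rows $e_i,f_i$.

**Proposition 1 (Moments of complex replicas).** *In each construction, the pairs $(e_i,f_i)$ are independent of one another and of $V$, and $\operatorname{tr}V_A,\operatorname{tr}V_B\le n$. Every homogeneous polynomial $P$ of degree between $1$ and $K$ satisfies*
$$\mathbb EP(E,F)=0.\tag{6}$$
*Moreover,*
$$\mathbb Ee^{|e_i|^2/\nu^2}\le2,\qquad \mathbb E\sum_{j=1}^n\exp\Big(\mathsf s_j\big(E(I+V_A)^{-1/2}\big)^2/\nu^2\Big)\le11n,\tag{7}$$
*and the same bounds hold for $F,V_B$.*

The proof is in Appendix A. By (6), the complex replica is unbiased for every polynomial of degree at most $K$. Under (B) and (G), its noise level is still of the same order as that of the feature mean.

### 4.1 DIMENSION-FREE RECOVERY

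**Theorem 2 (Recovery of Lipschitz factors and scores).** *Every local or spectral factor $T$ has an estimator with*
$$\mathbb E|\widehat T-T|\le C\begin{cases}\delta(n,m)&\text{under (B), }m\ge1,\\ (m\log n)^{-1/2}&\text{under (G), }m\ge3,\\ (\log n)^{-1/2}&\text{under (D), }m=1.\end{cases}$$
*The constant depends only on $\sigma$ or $p$, and on $q$ for local factors. The same bounds hold for $R_{\rm P}$ and for $R_k$ with a bounded Lipschitz rotation-invariant kernel. For these scores, $C$ also depends on $\gamma$ and on the kernel's bound and Lipschitz constant.*

Appendix B gives the proof. The theorem makes no assumption on dimension, rank, spectral decay, or incoherence.

### 4.2 MATCHING LOWER BOUNDS

For a score $R$, let $\mathfrak r(n,m)=\inf_{\widehat R}\sup\mathbb E|\widehat R-R|$. The supremum runs over all dimensions, all pools with margin $\gamma$, and all noise in (B).

**Theorem 3 (Minimax error).** *Fix $\sigma>0$ and $0<\gamma\le1/40$. There are $c,C,n_0$, depending only on $\sigma,\gamma$, such that for $n\ge n_0$,*
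$$c\,\delta(n,m)\le\mathfrak r(n,m)\le C\,\delta(n,m)$$
*in each of the following cases:*

1. *Procrustes similarity, for every $m\ge1$;*
2. *Laplace CKA, $k=e^{-|x-x'|}$, and distance correlation, $k=|x|+|x'|-|x-x'|$, for $1\le m\le n$.*

The proof is in Appendix C. The first lower bound uses dimension about $n/4$, and the second holds in dimension one.

For small $\eta$, worst-case Procrustes accuracy $\eta$ therefore takes on the order of $\max\{\eta^{-1},\eta^{-2}/\log n\}$ replicas. The feature mean needs at least order $\eta^{-2}$, whatever the pool size. A large pool thus gives a quadratic saving in replicas, and no greater saving is possible.

## 5 KERNELS RECOVERABLE FROM FEW REPLICAS

Smoother kernels can have smaller error floors. The next result identifies when the floor vanishes.

**Theorem 4 (Polynomial and Gaussian kernels).** *Assume (B) with fixed $\sigma>0$.*

*(a) Fix $d_A=d_B=d$ and a continuous positive-semidefinite kernel $k$ on the unit ball. There is a fixed $m$ with $\mathfrak r(n,m)\to0$ for every margin $\gamma>0$ if and only if*
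$$k(x,x')=P(x,x')+u(x)+u(x')$$
*for a polynomial $P$ and a function $u$. If $P$ has degree at most $D\ge1$ in each argument, $2D$ replicas give unbiased factors and error $O(n^{-1/2})$.*

*(b) For $k=e^{-|x-x'|^2}$, unrestricted dimensions, $0<\gamma\le1/40$, and $n\ge n_0$,*
$$(c/m)^{m/2}-Cn^{-1/2}\le\mathfrak r(n,m)\le(C/m)^{m/2}+Cn^{-1/2},\tag{8}$$
*with constants depending only on $\sigma,\gamma$. Hence, for fixed $0<\eta<1$, the quantity $\sqrt n\,\mathfrak r(n,m)$ stays bounded if $m\ge(1+\eta)\log n/\log\log n$ and diverges if $m\le(1-\eta)\log n/\log\log n$.*

Appendix C.3 proves both parts. The case $D=1$ gives the two-replica consistency of linear CKA established by Anonymous (2026).

## 6 CONCLUSION

Under bounded mean-preserving noise, the cost of recovering a clean score depends on the score. Polynomial kernels need boundedly many replicas, and the Gaussian kernel needs about $\log n/\log\log n$ to reach error $O(n^{-1/2})$. Procrustes similarity, Laplace CKA, and distance correlation have a worst-case floor of order $1/m$. Gaussian noise and dropout of known rate have no such floor.

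We do not claim that the rates under (G) and (D) are optimal, and we have not optimized constants or computation. Discontinuous scores, such as mutual nearest neighbors, and corruptions that change the mean features are not covered.

## REPRODUCIBILITY STATEMENT

The results are mathematical and use no experiments. Section 3 states the assumptions, and Appendices A–C contain the proofs.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been formally verified.

## A COMPLEX REPLICA IDENTITIES

### A.1 WEIGHTS AND PILOTS

**Lemma A1.** *For every $K\ge1$, the weights in (2) satisfy $\sum_sw_s=1$, $\sum_sw_s^r=0$ for $2\le r\le K$, and $|w_s|\le5/K$. Under (B), applying them to $K$ replicas gives (6).*

*Proof.* The logarithm of the polynomial in (2) is $t+O(t^{K+1})$, which gives the power sums. For $|t|\le K/5$, the polynomial differs from $e^t$ by at most
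$$\frac54\frac{|t|^{K+1}}{(K+1)!}\le\frac54(e/5)^{K+1}<e^{-K/5}\le|e^t|.$$
It therefore has no zero in that disk, so $|w_s|\le5/K$.

Let a real linear form of $(e_i^{(s)},f_i^{(s)})$ have cumulants $c_r$, with $c_1=0$. The same form of $(e_i,f_i)$ has log moment generating function
$$\sum_rc_r\Big(\sum_sw_s^r\Big)\frac{t^r}{r!}=O(t^{K+1}).$$
Its moments of orders $1,\dots,K$ vanish. Powers of real linear forms span the homogeneous polynomials, so (6) holds for one row. Expectations of monomials factor over rows, which proves the general case. □

**Lemma A2.** *Let complex vectors $e_1,\dots,e_n$ and real matrices $V_1,\dots,V_n\succeq0$ be mutually independent, with $\operatorname{tr}V_i\le1$. Then (7) holds whenever*
$$\mathbb E\big[e_ie_i^*\,e^{|e_i|^2/\nu^2}\big]\preceq\frac{\nu^2}2\,\mathbb EV_i\quad\text{for all }i.\tag{9}$$

*Proof.* Since $e^x-1\le xe^x$, condition (9) gives $\mathbb E\exp(e_ie_i^*/\nu^2)\preceq I+\mathbb EV_i/2$. Taking traces proves the first bound in (7). Since $0\preceq V_i\preceq I$, also $\mathbb Ee^{-V_i}\preceq I-\mathbb EV_i/2$.

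Independent Hermitian matrices satisfy $\mathbb E\operatorname{tr}\exp\sum_jQ_j\le\operatorname{tr}\exp\sum_j\log\mathbb Ee^{Q_j}$ (Tropp, 2012, Lemma 3.4). Apply this and $\log Q\preceq Q-I$ to $\Xi=\sum_ie_ie_i^*/\nu^2-V_A$. We get $\mathbb E\operatorname{tr}e^\Xi\le d_A$. For $\psi(x)=e^x-1-x\ge0$, the dimension cancels:
$$\mathbb E\operatorname{tr}\psi(\Xi)\le-\mathbb E\operatorname{tr}\Xi\le n.$$

Let $Q=(I+V_A)^{-1/2}$. The nonzero numbers $\mathsf s_j(EQ)^2/\nu^2$ are eigenvalues of $Q(\Xi+V_A)Q\preceq I+Q\Xi_+Q$. Since $\|Q\|\le1$, we have $\mathsf s_j(EQ)^2/\nu^2\le1+\mathsf s_j(\Xi_+)$. The inequality $e^x\le2+2\psi(x)$ now bounds the second expectation in (7) by $4en<11n$. □

### A.2 PROOF OF PROPOSITION 1

*Proof.* Independence and the trace bounds follow from the constructions.

Let $z=\sum_s\xi_sa_s$, with fixed complex vectors $a_s$ and independent signs or standard Gaussians $\xi_s$. Expanding the power and applying Cauchy–Schwarz gives $\mathbb E|z|^{2r}\le(2r-1)!!\,b^{2r}$, where $b^2=\sum_s|a_s|^2$. If $\nu^2\ge8b^2$, then $\mathbb Ee^{2|z|^2/\nu^2}\le\sqrt2$. Cauchy–Schwarz and the fourth-moment bound for $v^*z$ yield
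$$\mathbb E\big[|v^*z|^2e^{|z|^2/\nu^2}\big]\le2.1\sum_s|v^*a_s|^2.\tag{10}$$
Write $\Sigma_i=\operatorname{Cov}(e_i^{(s)})$.

*Step 1: bounded noise.* Lemma A1 gives (6). Both integrands in (7) are convex in $E$, the second being a positive combination of even Schatten powers plus a constant. By Jensen's inequality, we may subtract an independent copy of $E$. We may then insert independent signs in front of the resulting differences of replicas.

Conditional on these differences, (10) applies with $b^2\le100\sigma^2/K$. The left side of (9), for this symmetrized noise, is thus at most $105\Sigma_i/K$. Since $\mathbb EV_i=\Sigma_i/(2\sigma^2)$ and $\nu^2=900\sigma^2/K$, Lemma A2 applies.

*Step 2: Gaussian noise.* A joint noise row is $(g+\mathrm ig')/\sqrt m$ for independent, identically distributed centered Gaussians $g,g'$. Its law is invariant under multiplication by unit complex numbers, which proves (6).

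By Markov's inequality, $\mathbb P(|z_i|^2>12\sigma^2)\le1/12$. Cauchy–Schwarz then gives $\mathbb EV_i\succeq\Sigma_i/(24\sigma^2)$. By (10), the left side of (9) is at most $4.2\Sigma_i/m$. Hence (9) holds for $\nu=15\sigma/\sqrt m$.

*Step 3: dropout.* Since $\sum_{r\ge1}x^r\cos rt\ge-x/(1+x)$ for $0\le x<1$, the density (3) is positive. It gives $\mathbb E\zeta_{ij}^r=1/a$ for every $r\ge1$. Thus $\mathbb E(M_{ij}\zeta_{ij})^r=1$ and $\mathbb E(M_{ij}\zeta_{ij}-1)^r=0$, which proves (6). Also
$$|e_i|\le3/a,\qquad \mathbb Ee_ie_i^*\preceq(4/a)\operatorname{diag}_j(x_{ij}^2),\qquad \mathbb EV_i=a\operatorname{diag}_j(x_{ij}^2).$$
Condition (9) holds for $\nu\ge5/a$, and $a\ge(1-p)/2$. □

## B RECOVERY OF LOCAL AND SPECTRAL FACTORS

We repeatedly use
$$x^r\le(r/2e)^{r/2}e^{x^2},\qquad x\ge0.\tag{11}$$

### B.1 LOCAL FACTORS

**Lemma A3 (Invariant smoothing).** *For every $\varepsilon>0$ there is an entire function $h_\varepsilon$ such that $|h_\varepsilon-h|\le C_q\varepsilon$ on real arguments and, for real $Z$ and complex $W$,*
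$$|h_\varepsilon(Z+W)-h_\varepsilon(Z)|\le\|W\|_F\,e^{\|W\|_F/\varepsilon}.\tag{12}$$

*Proof.* Restrict $h$ to the first $\min\{d_A,3q\}$ and $\min\{d_B,3q\}$ feature coordinates, a space of dimension at most $6q^2$. There, choose a radial Schwartz probability density whose Fourier transform is supported in the unit ball. The normalized square of the Fourier transform of a small radial bump is one such density. Convolve $h$ with it at scale $\varepsilon$.

The result $g$ is invariant, 1-Lipschitz, and within $C_q\varepsilon$ of $h$. It is entire by the Paley–Wiener–Schwartz theorem. Its derivative $\partial_Wg$ is bounded by $\|W\|_F$ on real arguments and has frequencies of norm at most $1/\varepsilon$. The Phragmén–Lindelöf principle gives $|\partial_Wg(z)|\le\|W\|_Fe^{\|\operatorname{Im}z\|_F/\varepsilon}$, so $g$ satisfies (12).

For a general complex argument, the real and imaginary parts of the $q$ rows span at most $2q$ dimensions in each model. Rotate these spans into the retained coordinates, and define $h_\varepsilon$ by evaluating $g$. Two such placements have the same real Gram matrices, so they differ by orthogonal maps of the retained coordinates. Invariance of $g$ extends to complex arguments, and $h_\varepsilon$ is well defined.

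Consider a complex line on which one entry varies, or a line $Z+tW$ with $Z$ real. Each involves at most $3q$ real feature directions per model, so a single pair of rotations serves the whole line. The first case makes $h_\varepsilon$ separately holomorphic, hence entire by Hartogs' theorem. The second gives (12). □

We now bound the risk of $\widehat U_h$. Fix a tuple with clean rows $Z$ and noise $W$, and put $\bar\nu=\sqrt{2q}\,\nu$. By (7) and convexity, $\mathbb Ee^{\|W\|_F^2/\bar\nu^2}\le2$.

Let $T_r(W)$ be the degree-$r$ Taylor term of $h_\varepsilon$ at $Z$. Apply Cauchy's estimate on $|t|\,\|W\|_F=r\varepsilon$, then (11), with $\varepsilon=3\bar\nu/\sqrt\ell$:
$$\mathbb E|T_r(W)|\le r\varepsilon\,\mathbb E\Big(\frac{e\|W\|_F}{r\varepsilon}\Big)^r\le2r\varepsilon\Big(\frac12\sqrt{\frac\ell r}\Big)^r.$$
The series is absolutely integrable, and its terms with $1\le r\le K$ have mean zero. Since $K\ge\ell$, the bias relative to $U_h$ is at most $C_q\varepsilon$.

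Disjoint tuples are independent, and at most a fraction $q^2/n$ of pairs of tuples overlap. By (12) and $2x/\varepsilon\le x^2/(2\bar\nu^2)+2\bar\nu^2/\varepsilon^2$,
$$\operatorname{Var}\widehat U_h\le\frac{q^2}n\max\mathbb E\big[\|W\|_F^2e^{2\|W\|_F/\varepsilon}\big]\le\frac{4q^2\bar\nu^2}ne^{2\ell/9}\le C_q\nu^2n^{-7/9}.$$
Consequently,
$$\mathbb E|\widehat U_h-U_h|\le C_q\nu/\sqrt\ell.\tag{13}$$

### B.2 SMOOTHING THROUGH INERTIA

We use two standard perturbation inequalities (Bhatia, 1997). For symmetric $P,P'$ and 1-Lipschitz $g$, Lidskii's theorem gives $|\operatorname{tr}g(P)-\operatorname{tr}g(P')|\le\|P-P'\|_*$. For arbitrary matrices, Mirsky's inequality gives $\sum_j(\mathsf s_j(P)-\mathsf s_j(P'))^2\le\|P-P'\|_F^2$. Put $Q=(I+V)^{-1/2}$.

**Lemma A4 (Spectral smoothing).** *The function $\Phi$ in (4) has an entire extension. With absolute constants:*

1. *For real $Z$, $|\Phi(Z)-\operatorname{tr}f_{\rm in}(Z^\top JZ)|\le C\varepsilon(n+\|Z\|_F^2)$.*
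2. *Its Taylor terms at any real $Z$ satisfy $|T_r(W)|\le C\ell\,\|WQ\|_r^r/(\varepsilon^rr!)$ for complex $W$ and $r\ge1$.*
3. *For complex $Z,v$ and real $a$,*
$$|\partial\Phi(Z)[av^\top]|\le C|v|\,\big(|Z^\top a|+|Z^\top Ja|\big)\,e^{\|(\operatorname{Im}Z)Q\|/\varepsilon}.$$

*Proof. Step 1: approximation.* We have $\|(J-\tau I)^{-1}-J\|=|\tau|/|1-|\tau||$, and
$$\int\kappa(u)\frac{|\varepsilon u|}{|1-|\varepsilon u||}\,du\le C\varepsilon.\tag{14}$$
On $|\varepsilon u|\le1/2$, this follows from the finite first moment of $\kappa$. Elsewhere, our choice of $\varepsilon$ gives $\sin^4(u/4)\le|1-|\varepsilon u||/(4\varepsilon)$, so the integrand is at most $C|u|^{-3}$.

By Lidskii's theorem, the bracket in (4) differs from $\operatorname{tr}f_{\rm in}(Z^\top JZ+\tau I)-\operatorname{tr}f_{\rm in}(\tau I)$ by at most
$$\frac{|\tau|}{|1-|\tau||}\|Z\|_F^2+2|\tau|\operatorname{tr}V,\qquad\tau=\varepsilon u.$$
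Zero eigenvalues of $Z^\top JZ$ cancel in that difference of traces, and at most $2n$ eigenvalues are nonzero. The difference is therefore within $4n|\tau|$ of $\operatorname{tr}f_{\rm in}(Z^\top JZ)$. Integrating proves part 1.

*Step 2: an entire representation.* Let $n_+$ count positive eigenvalues, and define
$$\mathcal B_\lambda(Z)=\frac1\varepsilon\begin{pmatrix}-\lambda Q^2&QZ^\top\\ZQ&-J\end{pmatrix}.$$
For $\tau=\varepsilon u\ne\pm1$, the matrix $\mathcal B_\lambda(Z)+uI$ is congruent to
$$\begin{pmatrix}-\lambda I+\tau(I+V)&Z^\top\\Z&\tau I-J\end{pmatrix}.$$
The Schur complement of its lower block is $\mathcal M_\tau(Z)-\lambda I$. Sylvester's law and additivity of inertia (Haynsworth, 1968) give
$$n_+(\mathcal B_\lambda(Z)+uI)=n_+(\tau I-J)+n_+(\mathcal M_\tau(Z)-\lambda I).$$
Also $\operatorname{tr}f_{\rm in}(P)=\int_0^\ell f'(\lambda)\,n_+(P-\lambda I)\,d\lambda$. With $g(x)=\int_{-\infty}^x\kappa$, Fubini's theorem yields
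$$\Phi(Z)=\int_0^\ell f'(\lambda)\big[\operatorname{tr}g(\mathcal B_\lambda(Z))-\operatorname{tr}g(\mathcal B_\lambda(0))\big]\,d\lambda.\tag{15}$$
We can write $\kappa(x)=\int_{-1}^1\widehat\kappa(\omega)e^{\mathrm i\omega x}d\omega$ with $\widehat\kappa$ integrable. Hence
$$g(x)=\frac12+\int_{-1}^1\widehat\kappa(\omega)\frac{e^{\mathrm i\omega x}-1}{\mathrm i\omega}\,d\omega$$
is entire, and (15) defines the extension.

*Step 3: Taylor terms.* Put $\mathcal B=\mathcal B_\lambda(Z)$ and $\Delta=\mathcal B_\lambda(Z+W)-\mathcal B$, so that $\|\Delta\|_r^r=2\|WQ\|_r^r/\varepsilon^r$. The degree-$r$ term in the Dyson expansion of $\operatorname{tr}e^{\mathrm i\omega(\mathcal B+\Delta)}$ is
$$(\mathrm i\omega)^r\int\operatorname{tr}\big(e^{\mathrm i\omega t_0\mathcal B}\Delta\, e^{\mathrm i\omega t_1\mathcal B}\cdots\Delta\, e^{\mathrm i\omega t_r\mathcal B}\big)\,dt,$$
integrated over a simplex of volume $1/r!$. The exponentials are unitary. Hölder's inequality bounds this term by $|\omega|^r\|\Delta\|_r^r/r!$. Integrating over $\omega$ and $\lambda$ proves part 2.

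*Step 4: rank-one derivatives.* By linearity, take $v$ real. Write $Z=Z_1+\mathrm iZ_2$, and put
$$\psi(t)=\partial\Phi(Z_1+tZ_2)[av^\top],\qquad \beta=|Z^\top a|+|Z^\top Ja|,\qquad b=\|Z_2Q\|/\varepsilon.$$
For real $t$, apply Lidskii's theorem to difference quotients in (4). Using $(J-\tau I)^{-1}=(J+\tau I)/(1-\tau^2)$ and (14),
$$|\psi(t)|\le2|v|\beta\sqrt{1+t^2}\int\frac{\kappa(u)\,du}{|1-|\varepsilon u||}\le C|v|\beta\,|t+\mathrm i|.$$
For real symmetric $P,P'$, we have $\|e^{\mathrm i\omega(P+\mathrm iP')}\|\le e^{|\omega|\|P'\|}$. Differentiating (15) therefore shows that $|\psi(t)|\le C'e^{b|\operatorname{Im}t|}$ for some finite $C'$.

Thus $\psi(t)e^{\mathrm ibt}/(t+\mathrm i)$ is bounded and holomorphic on the upper half-plane. By Phragmén–Lindelöf, it is bounded there by its supremum on the real line. Evaluating at $t=\mathrm i$ proves part 3. □

### B.3 PROOF OF THEOREM 2

*Proof.* We show that for $K\ge2$,
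$$\mathbb E|\widehat S_f-S_f|\le C\Big(\frac{\nu(1+\nu)^2}{\sqrt\ell}+\ell\,2^{-K}\Big).\tag{16}$$
If no admissible $\varepsilon$ exists, then $\nu/\sqrt\ell>1/(16\pi)$, and (16) follows from $|S_f|\le1$. Otherwise $4\nu/\sqrt\ell\le\varepsilon\le8\nu/\sqrt\ell$. Put $Z=\operatorname{diag}(HX,HY)$ and $W=\widehat Z-Z$. Since $\|H\|\le1$, Proposition 1 gives
$$\mathbb E\sum_{j\le2n}e^{\mathsf s_j(WQ)^2/\nu^2}\le22n.\tag{17}$$

*Step 1: approximation and bias.* The positive eigenvalues of $Z^\top JZ$ are the nonzero singular values of $X^\top HY$. By Lemma A4(1), $\Phi(Z)$ is within $Cn\varepsilon$ of $\sum_jf_{\rm in}(\mathsf s_j(X^\top HY))$.

Lemma A4(2), together with (11), (17), and $r!\ge(r/e)^r$, gives
$$\mathbb E|T_r(W)|\le Cn\ell\Big(\frac12\sqrt{\frac\ell r}\Big)^r.$$
The series is absolutely integrable. Conditional on $V$, its terms with $1\le r\le K$ have mean zero. Hence
$$\mathbb E\big|\mathbb E[\Phi(\widehat Z)\mid V]-\Phi(Z)\big|\le Cn\ell\,2^{-K}.$$

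*Step 2: variance.* Resample the $i$th joint noise row, and call the new noise $W'$. Let $u_i$ be the $i$th coordinate vector. Then $W'-W=av^\top+(Ja)v'^\top$, where $a=(Hu_i,0)$ and $|v|,|v'|$ have $L^8$ norms at most $C\nu$.

Apply Lemma A4(3) along the segment from $Z+W$ to $Z+W'$. The two vectors in its middle factor are the $i$th centered feature rows. Their largest norm on the segment has $L^8$ norm at most $C(1+\nu)$. The exponential factor is at most $e^{\|WQ\|/\varepsilon}+e^{\|W'Q\|/\varepsilon}$. By (17),
$$\mathbb Ee^{4\|WQ\|/\varepsilon}\le e^{8\nu^2/\varepsilon^2}\,\mathbb Ee^{\|WQ\|^2/(2\nu^2)}\le e^{\ell/2}\sqrt{22n}\le5n.$$
Hölder's inequality bounds the expected squared change of $\Phi$ by $C\nu^2(1+\nu)^2\sqrt n$. The Efron–Stein inequality, conditional on $V$, gives
$$\mathbb E\operatorname{Var}(\operatorname{Re}\Phi(\widehat Z)\mid V)\le C\nu^2(1+\nu)^2n^{3/2}.$$
After division by $n$, this contributes at most $C\nu(1+\nu)n^{-1/4}$ to the error.

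*Step 3: large singular values.* Put $P=X^\top HY$ and $\widehat P=\operatorname{Re}[\widehat X^\top H\widehat Y]$. With bars denoting row means,
$$\widehat P-P=\operatorname{Re}\Big(E^\top HY+X^\top HF+\sum_ie_if_i^\top-n\bar e\bar f^\top\Big).$$
By (6), each of the first three terms is a sum of independent centered matrices. Also $\mathbb E|\bar e|^4,\mathbb E|\bar f|^4\le C\nu^4/n^2$. Therefore
$$\mathbb E\|\widehat P-P\|_F^2\le Cn\nu^2(1+\nu)^2,\qquad \mathbb E\|\widehat P\|_*\le\mathbb E\|\widehat X\|_F\|\widehat Y\|_F\le Cn(1+\nu)^2.$$
The function $f_{\rm out}$ is 1-Lipschitz and vanishes on $[0,\ell]$. Thus at most $(\|\widehat P\|_*+\|P\|_*)/\ell$ indices contribute to its error. Mirsky's inequality and Cauchy–Schwarz bound that error in expectation by $Cn\nu(1+\nu)^2/\sqrt\ell$. This proves (16).

*Step 4: rates and normalization.* Substitute the values of $(K,\nu)$ into (13) and (16). Under (B), $\ell2^{-K}\le C/m$. For $m\le3$, constant estimators already meet the stated bound.

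Finally, let a score be $z/\sqrt{vw}\in[-1,1]$ with $v,w\ge\gamma$. Truncation at $\gamma$ does not increase the errors of $\widehat v,\widehat w$. Since $\sqrt{vw/(\widehat v\widehat w)}$ lies between $v/\widehat v$ and $w/\widehat w$,
$$\Big|\frac{\widehat z}{\sqrt{\widehat v\widehat w}}-\frac z{\sqrt{vw}}\Big|\le\frac{|\widehat z-z|+|\widehat v-v|+|\widehat w-w|}\gamma.\tag{18}$$
This transfers the factor bounds to the scores. □

## C LOWER BOUNDS AND KERNEL CLASSIFICATION

### C.1 A SCALAR EXPERIMENT

Let $\theta_1,\dots,\theta_N\in[-a,a]$. For each $j$, observe $M$ independent variables in $\{-a,a\}$ with mean $\theta_j$. For continuous $g$, let $\mathfrak e_g(N,M)$ be the minimax mean absolute error for $\bar g=N^{-1}\sum_jg(\theta_j)$.

**Lemma A5 (Moment matching).** *Let priors $\pi_\pm$ on $[-a\rho,a\rho]$, $\rho\le1$, have equal moments through degree $L$. Suppose their means of $g$ differ by $\Delta$, and $g$ has variance at most $v^2$ under both. If $L\ge M$, or if $\rho^2\le L/(4eM)$ and $2^L\ge2N$, then $\mathfrak e_g\ge\Delta/4-v/\sqrt N$.*

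*Proof.* For observations $a\xi_1,\dots,a\xi_M$, the likelihood ratio against $\theta=0$ is $\prod_s(1+\theta\xi_s/a)$. If $L\ge M$, the two mixtures coincide. Otherwise, orthogonality of sign products bounds the squared $L^2$ distance of their densities by
$$4\sum_{r>L}\binom Mr\rho^{2r}\le4\sum_{r>L}4^{-r}.$$
Their total variation distance is at most $2^{-L}$, so that of their $N$-fold products is at most $1/2$. Any estimator thus has mean error at least $\Delta/4$ for one of the two prior means. Under either product prior, $\bar g$ has mean distance at most $v/\sqrt N$ from its expectation. □

**Lemma A6 (A kink).** *Fix $0<a\le1/250$. Suppose $g(\theta)=\pm|\theta|+s(\theta)$, with $s\in C^2$ and $|s'|,|s''|\le2$. Then $\mathfrak e_g(N,M)\ge c_a\delta(N,M)$ for all $M\ge1$ and all $N$ above an absolute constant.*

*Proof.* Take $L=\min\{M,\lceil\log_2(2N)\rceil\}$ and $\rho^2=L/(4eM)$. Let $\mathcal F_L(t)=\sum_{|j|<L}(1-|j|/L)e^{\mathrm ijt}\ge0$ be the Fejér kernel. Put $\theta=a\rho\sin t$, where $t$ has density $\mathcal F_L(t)(1\pm\cos2Lt)$ relative to the uniform angle.

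The difference of these densities has Fourier coefficients $c_j=(1-||j|-2L|/L)_+$. They are supported on $L<|j|<3L$, so moments agree through degree $L$. Their sum is $2L$, and their sum over even $j$ is at least $L$.

The Fourier coefficients of $|\sin t|$ are $-2/[\pi(j^2-1)]$ for even $j$ and zero for odd $j$. The means of $|\theta|$ therefore differ by at least $2a\rho/(9\pi L)$.

The affine part of $s$ has equal means under the two priors. After removing it, $s(a\rho\sin t)$ has second derivative at most $4a^2\rho^2$ in absolute value. It contributes at most $8a^2\rho^2/L\le a\rho/(9\pi L)$ to the gap.

Lemma A5 now gives $\mathfrak e_g\ge a\rho\,[1/(36\pi L)-3/\sqrt N]$. For large $N$, this is at least $c_a/\sqrt{ML}$. □

### C.2 PROOF OF THEOREM 3

The following reduction uses three CKA values to cancel the unknown self factor.

**Lemma A7.** *Let $k$ be continuous and positive semidefinite on the unit ball. Suppose*
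$$D_0=k(z_1,z_1)+k(z_2,z_2)-2k(z_1,z_2)>0.$$
*Let $z(\theta)$, $|\theta|\le a\le\sigma/2$, be a unit-speed line segment in the ball, and put $g(\theta)=k(z(\theta),z_1)-k(z(\theta),z_2)$. For $\gamma\le D_0^2/40$ and large $n$,*
$$\mathfrak e_g(\lfloor n/3\rfloor,m)\le C\big(\mathfrak r(n,m)+1/n\big),$$
*where the constants depend only on $D_0$ and $\sup|k|$.*

*Proof.* Form three groups of $N=\lfloor n/3\rfloor$ inputs, adding any leftovers to the first. Their $x$ features are $z_1$, $z_2$, and $z(\theta_j)$, respectively. The first two groups are noiseless. Observations in the third lie in $\{z(-a),z(a)\}$, so the noise belongs to (B).

For $l=1,2,3$, let $R_l$ be the CKA obtained when the noiseless $y$ feature is $z_1$ on group $l$ and $z_2$ elsewhere. All three datasets can be built from one scalar experiment.

Let $\mu_l$ be the group means in the kernel's feature space, and put $v_l=\mu_l-(\mu_1+\mu_2+\mu_3)/3$. For bounded kernels, $\mathrm{HSIC}_1$ is within $O(1/n)$ of the squared Hilbert–Schmidt norm of the empirical cross-covariance. Up to this error, the numerator is $D_0|v_l|^2/9$ and the $y$ self factor is $(2D_0/9)^2$.

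The $x$ self factor $\Xi$ is bounded above. It is at least $D_0^2/36-O(1/n)$, because the variance along $\mu_1-\mu_2$ is at least $D_0/6-O(1/n)$. Thus the margin holds, and $R_l=|v_l|^2/(2\sqrt\Xi)+O(1/n)$.

Since $v_1+v_2+v_3=0$,
$$2|v_1|^2+2|v_2|^2-|v_3|^2=D_0,\qquad 3(|v_2|^2-|v_1|^2)=|\mu_3-\mu_2|^2-|\mu_3-\mu_1|^2.$$
It follows that
$$2\bar g+k(z_2,z_2)-k(z_1,z_1)=\frac{3D_0(R_2-R_1)}{2R_1+2R_2-R_3}+O(1/n).$$
The denominator is $D_0/(2\sqrt\Xi)+O(1/n)$, which exceeds a known positive constant. Substitute estimates of the $R_l$ and truncate the denominator below at that constant. □

*Proof of Theorem 3.* Theorem 2 gives the upper bounds. Fix $a=\min\{\sigma/2,1/250\}$.

*Step 1: Procrustes similarity.* Let $N=\lfloor n/4\rfloor$, and let $u_0,\dots,u_N$ be orthonormal. For each $j\in[N]$, use the four inputs
$$(x,y)=(\theta_ju_j,u_j),\quad(-\theta_ju_j,-u_j),\quad(u_0,0),\quad(-u_0,0).$$
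Set any remaining rows to zero. Both matrices are centered, both self factors are at least $1/4$, and
$$R_{\rm P}=\frac{N^{-1}\sum_j|\theta_j|}{\sqrt{1+N^{-1}\sum_j\theta_j^2}}.$$
Observe the rows $\pm\theta_ju_j$ through mean-preserving variables in $\{\pm au_j\}$, and all other features exactly. This is the scalar experiment with $M=2m$.

The sign-corrected product of the two row means is unbiased for $\theta_j^2$. Averaging these products estimates $N^{-1}\sum_j\theta_j^2$ with mean error at most $C/\sqrt{Nm}$. Clipping that estimate to $[0,1]$ and undoing the normalization gives
$$\mathfrak e_{|\cdot|}(N,2m)\le\sqrt2\,\mathfrak r(n,m)+C/\sqrt{Nm}.$$
Lemma A6 proves the lower bound for large $n$, uniformly in $m$.

At $\theta=0$, the clean score vanishes. The feature-mean numerator has expectation of order $m^{-1/2}$, and its denominator is at most one. This gives the comparison in Section 4.2.

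*Step 2: the two kernels.* Apply Lemma A7 in dimension one, with $z(\theta)=\theta$, $z_1=0$, and $z_2=1$. Both kernels have $D_0>1$. For the Laplace kernel, $g(\theta)=e^{-|\theta|}-e^{\theta-1}$. For the distance kernel, $g(\theta)=-|\theta|-\theta$. Lemma A6 applies to both. Finally, $1/n=o(\delta(n,m))$ uniformly for $m\le n$. □

### C.3 PROOF OF THEOREM 4

*Proof. Step 1: polynomial kernels suffice.* The terms $u(x)+u(x')$ do not affect $\mathrm{HSIC}_1$. With kernel $P$, each four-input term has degree at most $2D$ in each joint row. Apply the weights (2) to all $K=2D$ replicas, evaluate these terms, and take real parts.

Lemma A1 and row independence make every factor unbiased. The complex rows have norm at most $1+5\sigma$, so the overlap argument of Appendix B.1 gives variance $O(1/n)$. Now apply (18).

*Step 2: polynomial kernels are necessary.* Suppose recovery is consistent with a fixed $m$ for every margin. If some $g$ in Lemma A7 were not a polynomial of degree at most $m$, the Hahn–Banach and Riesz theorems would give a signed measure annihilating those polynomials but not $g$. Its normalized positive and negative parts are moment-matching priors with a positive gap. Lemmas A5 and A7 would then contradict consistency.

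Hence $x\mapsto k(x,x')-k(x,0)$ is a polynomial of degree at most $m$ on every short segment. This also holds when $D_0=0$, since the function then vanishes by positive semidefiniteness. By symmetry,
$$P(x,x')=k(x,x')-k(x,0)-k(0,x')+k(0,0)$$
is locally a polynomial of degree at most $m$ in each coordinate separately.

Lagrange interpolation makes $P$ a polynomial on every small box in the interior of its domain. These polynomials agree on overlaps, so connectedness and continuity give a single polynomial. Take $u(x)=k(x,0)-k(0,0)/2$.

*Step 3: Gaussian upper bound.* Apply (2) to all $K=m$ replicas, and use the entire kernel $\exp(-(x-x')^\top(x-x'))$. The complex noise rows have norm at most $5\sigma$. Each four-input term therefore satisfies $|h(Z+tW)|\le Ce^{C|t|^2}$, uniformly in dimension.

Cauchy's estimate on $|t|=\sqrt r$ bounds its degree-$r$ Taylor term by $(C/r)^{r/2}$. Terms with $1\le r\le m$ have mean zero, so the bias is at most $(C'/m)^{m/2}$. The variance is $O(1/n)$ as in Step 1. Apply (18).

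*Step 4: Gaussian lower bound.* Use Lemma A7 with $z(\theta)=(\theta,0)$, $z_1=0$, $z_2=(0,1)$, and $a=\min\{\sigma/2,1\}$. Then $D_0>1$ and $g(\theta)=(1-e^{-1})e^{-\theta^2}$.

Put $j=\lfloor m/2\rfloor+1$ and $\theta=a\sin t$, where $t$ has density $1\pm\cos2jt$ relative to the uniform angle. These priors match through degree $m$. Since
$$e^{-a^2\sin^2t}=e^{-a^2/2}\exp\Big(\frac{a^2}4\big(e^{2\mathrm it}+e^{-2\mathrm it}\big)\Big),$$
the Fourier coefficient at $2j$ is at least $e^{-a^2/2}(a^2/4)^j/j!$. The gap is therefore at least $(c/m)^{m/2}$. Lemmas A5 and A7 complete the proof of (8). Comparing $(m/2)\log m+O(m)$ with $(\log n)/2$ gives the threshold. □
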